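# On Stability of Decomposable Systems with Almost Commuting Switching Topologies and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of identical linear agents whose symmetric pattern matrices commute can be analyzed through an LPV system of the size of one agent. This paper determines the cost of relaxing commutativity. Suppose that the patterns have spectra in the parameter interval and pairwise commutators of operator norm at most $\varepsilon$. We prove that the network inherits any uniform exponential decay rate of the LPV system, up to a loss $C\sqrt\varepsilon$. The constant $C$ depends neither on the number of agents nor on the number of topologies. The result holds for affine delay-free systems under arbitrary switching. Under a range dwell-time condition, it also holds for polynomially scheduled feedback loops with a bounded time-varying delay common to all agents. The patterns need not be close to any commuting family. The exponent $1/2$ is optimal, and the dependence of the delay-free bound on the order of the agents cannot be removed.

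## 1. Introduction

A decomposable system consists of identical subsystems coupled through a pattern matrix, such as a graph Laplacian. Diagonalizing this matrix splits the network into small independent systems (Massioni and Verhaegen, 2009). Zakwan, Ahmed, and Bajcinca (2020) applied this idea to topologies that switch among the convex combinations of two commuting symmetric matrices. They obtained a linear parameter-varying (LPV) model and designed output feedbacks for it in the presence of a time-varying delay.

Commuting topologies also underlie modal analyses of synchronization (Boccaletti et al., 2006). Without a common eigenbasis, these analyses lead to coupled equations whose size grows with the network (del Genio et al., 2015; Jeter et al., 2026). Since a small change of one edge weight can destroy commutativity, we ask the following question. *How much of the decay rate of the LPV model survives if the topologies only commute up to $\varepsilon$?*

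Three lines of earlier work bear on this question.

First, if the LPV model has a common quadratic Lyapunov function $\omega^\top Q\omega$, then $I\otimes Q$ works for all symmetric patterns. See Eichler, Hoffmann, and Werner (2014) for sufficient conditions under time-varying topologies. However, stable switched systems need not have such a function (Dayawansa and Martin, 1999).

Second, there are stability criteria based on small commutators of the system matrices (Agrachev, Baryshnikov, and Liberzon, 2012; Kundu and Chatterjee, 2020). For the matrices $I\otimes A+P\otimes B$ of a network, these commutators contain the term $(P-P')\otimes[B,A]$, which need not be small even when the patterns commute.

Third, and closest to this paper, two almost commuting Hermitian matrices are close to a commuting pair (Lin, 1997). Kachkovskiy and Safarov (2016) proved that the distance is $O(\sqrt\varepsilon)$ in every dimension. A perturbation argument then gives a loss $O(\sqrt\varepsilon)$ for convex combinations of *two* patterns. Dilations to commuting operators, as in Ozawa (2013, Section 4), can be used in the same way. Such estimates deteriorate with the number $m$ of matrices. For example, Chao et al. (2017) make $m$ projections commute by moving each by at most $8m\varepsilon$, provided that $\varepsilon\le 1/(32m)$, and show that this is nearly tight.

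In this paper, we prove the square-root bound for any number of topologies, finite or infinite. Our approach has two steps. First, we show that compressing the transition matrix to the size of one agent is almost submultiplicative, with an error of order $(L^2\varepsilon)^{2/3}$ on a time interval of length $L$. Then we sum these errors over dyadic time scales, as in the sewing lemma (Feyel and de La Pradelle, 2006). The error is superlinear in $L$, so the sum remains bounded up to times of order $\varepsilon^{-1/2}$.

Section 2 states the delay-free result and its sharpness. Section 3 treats output feedback with delay, Section 4 gives an application, and Section 5 concludes. The appendices contain the lemmas and the proofs for Section 2.

We use the following notation. The Euclidean norm and its induced norm are $|\cdot|$, the supremum norm is $|\cdot|_\infty$, and $[Y,Z]=YZ-ZY$. The standard basis vectors are $e_a$. We set $C_{\rm in}=C([-\bar\tau,0],\mathbb C^n)$ and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\bar\tau,0]$. The letter $\psi$ always denotes a unit vector of $\mathbb C^N$. For $Y\in\mathbb C^{N\times N}$, let $\langle Y\rangle_\psi=\psi^*Y\psi$. This extends linearly to block matrices by $\langle Y\otimes E\rangle_\psi=\langle Y\rangle_\psi E$. For Hermitian $S$, let $\operatorname{var}_\psi(S)=|(S-\langle S\rangle_\psi I)\psi|^2$. We will use the numerical radius inequality
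$$|Y|\le 2\sup_\psi|\langle Y\rangle_\psi| .\tag{1}$$

## 2. LPV Modeling of Decomposable Systems with Almost Commuting Topologies

Fix a compact interval $\mathcal I$ and a number $\varepsilon>0$.

**Definition 1.** A *pattern* is a piecewise continuous function $P$ on $[0,\infty)$ whose values are real symmetric $N\times N$ matrices with spectra in $\mathcal I$. It is *$\varepsilon$-commuting* if $|[P(t),P(s)]|\le\varepsilon$ for all $s,t\ge0$. □

For $A,B\in\mathbb R^{n\times n}$, consider the network of $N$ agents
$$\dot x(t)=\big(I_N\otimes A+P(t)\otimes B\big)x(t)\tag{2}$$
and its LPV model $\dot\omega=(A+\rho(t)B)\omega$. Let $W(t,s)$ and $\Phi_\rho(t,s)$ be their transition matrices.

**Theorem 1.** *Let $M\ge1$ and $\alpha\in\mathbb R$ be such that*
$$|\Phi_\rho(t,s)|\le Me^{-\alpha(t-s)},\qquad t\ge s\ge0,\tag{3}$$
*for all piecewise continuous $\rho$ with values in $\mathcal I$. Set $K=6nM$ and $C=2K^4\ln K$. Then, for every $N$ and every $\varepsilon$-commuting pattern,*
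$$|W(t,s)|\le Ke^{-(\alpha-C|B|\sqrt\varepsilon)(t-s)},\qquad t\ge s\ge 0 .$$

**Remark 1.** For consensus problems, the theorem can be applied to the Laplacians restricted to the complement of the all-ones vector $\mathbf 1$. For connected graphs, $\mathcal I$ then only has to contain the nonzero eigenvalues. □

We say that a solution *grows at rate at least* $\gamma$ if $\limsup_{t\to\infty}t^{-1}\ln|x(t)|\ge\gamma$.

**Theorem 2.**

*(i) There are fixed $A,B\in\mathbb R^{4\times4}$ that satisfy (3) with $\mathcal I=[0,1]$, $\alpha=0$, and some $M$, and have the following property. For every sufficiently small $\varepsilon$, some $\varepsilon$-commuting pattern makes a solution of (2) grow at rate at least $\sqrt\varepsilon/25$. This pattern cycles through three graph Laplacians on three agents with dwell time $\pi/3$.*

*(ii) For every $\varepsilon>0$, there are $n$ and $A,B\in\mathbb R^{n\times n}$ with $|B|=1$ that satisfy (3) with $\mathcal I=[-1,1]$, $M=2$, and $\alpha=1/30$, while some $\varepsilon$-commuting pattern makes a solution of (2) grow at rate at least $1/30$.*

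**Remark 2.** Part (ii) shows that Theorem 1 cannot be obtained by approximating the pattern with a commuting one, even on a larger space. Indeed, suppose that $|VP(t)-\tilde P(t)V|\le\delta$ for an isometry $V$ and commuting Hermitian matrices $\tilde P(t)$ with spectra in $\mathcal I$. Gronwall's inequality for $(V\otimes I)x$ gives the decay rate $\alpha-M|B|\delta$, whatever $n$ is. Hence $\delta\ge1/30$ for the patterns in (ii), however small $\varepsilon$ is. □

## 3. Output Feedback with Delay

Let the switching times satisfy $t_0=0$ and the range dwell-time condition
$$0<\underline\delta\le t_{k+1}-t_k\le\overline\delta .\tag{4}$$
Let $\tau$ be piecewise continuous with values in $[0,\bar\tau]$. No bound on its derivative is required. For a polynomial $F(\rho)=\sum_q\rho^qF_q$ with coefficients in $\mathbb R^{n\times n}$, write $F(P)=\sum_qP^q\otimes F_q$. Given two such polynomials $F$ and $G$, consider
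$$\dot x(t)=F(P(t))x(t)+G(P(t))x(t-\tau(t)),\tag{5}$$
where $P(t)=P_k$ on $[t_k,t_{k+1})$. Its LPV model is
$$\dot\omega(t)=F(\rho(t))\omega(t)+G(\rho(t))\omega(t-\tau(t)).\tag{6}$$
We call $\rho$ *admissible* if it takes values in $\mathcal I$ and is constant on each $[t_k,t_{k+1})$.

**Assumption 1.** There are $M\ge1$ and $\alpha\in\mathbb R$ such that, for every admissible $\rho$ and every $k$, all solutions of (6) starting at $t_k$ satisfy
$$|\omega(t)|\le Me^{-\alpha(t-t_k)}|\omega_{t_k}|_\infty,\qquad t\ge t_k .\qquad\square$$

**Theorem 3.** *Let (4) and Assumption 1 hold. There are constants $K$ and $C$, depending only on $F,G,\mathcal I,M,\alpha,\bar\tau,\underline\delta,\overline\delta$, with the following property. For every $N$ and every $\varepsilon$-commuting pattern that is constant on each $[t_k,t_{k+1})$, all solutions of (5) satisfy*
$$|x(t)|\le Ke^{-(\alpha-C\sqrt\varepsilon)(t-s)}|x_s|_\infty,\qquad t\ge s\ge0 .$$

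**Remark 3.** Consider the observer-based loop of Zakwan, Ahmed, and Bajcinca (2020, Theorem 3), with plant matrices $\mathcal A,\mathcal B,\mathcal C$ and gains $\mathcal K,\mathcal L$ that are polynomial in $\rho$. It has the form (6) with
$$F=\begin{bmatrix}\mathcal A&\mathcal{BK}\\0&\mathcal A+\mathcal{BK}+\mathcal{LC}\end{bmatrix},\qquad G=\begin{bmatrix}0&0\\-\mathcal{LC}&0\end{bmatrix}.$$
Any such design that satisfies Assumption 1 with $\alpha>0$ therefore stabilizes the network whenever $\varepsilon<(\alpha/C)^2$, with the same gains and the same delay. By Theorem 2(i), the exponent $1/2$ is optimal in Theorem 3 as well. □

*Proof.* The proof of Theorem 1 in Appendix C shows the same argument in a simpler setting. Here $C$ and $O(\cdot)$ refer to constants that depend only on the listed data and may change from line to line.

Replacing $x$ by $e^{\alpha t}x$ replaces $F$ by $F+\alpha I$ and multiplies $G$ by the bounded scalar function $\beta(t)=e^{\alpha\tau(t)}$. We work with this transformed equation. After enlarging $M$, Assumption 1 holds for it with $\alpha=0$, also for complex solutions.

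Set $k_0=\lceil16(\bar\tau+1)/\underline\delta\rceil$ and $T_i=t_{ik_0}$. Each *block* $[T_i,T_{i+1}]$ involves $k_0$ patterns and has length between $16(\bar\tau+1)$ and $k_0\overline\delta$. By Gronwall's inequality, solutions grow by at most a factor $C$ on a block.

We use matrix solutions $X(t)=\sum_{a=1}^nX^a(t)\otimes e_a$, with components $X^a(t)\in\mathbb C^{N\times N}$. For an integer $L\ge1$, let $\Gamma(L)<\infty$ be the least constant such that
$$|X_t|_\infty\le\Gamma(L)|X_{T_i}|_\infty,\qquad T_i\le t\le T_{i+L},$$
for all $i$ and all solutions starting at $T_i$. Let $X^{i,\varphi}$ be the solution that starts at $T_i$ from $I_N\otimes\varphi$, where $\varphi\in C_{\rm in}$. The solution that starts from $Y\otimes\varphi$ is then $X^{i,\varphi}Y$.

Define $\|\varphi\|_i$ as the supremum of $|\omega_t|_\infty$ over all $t\ge T_i$ and all admissible $\rho$, where $\omega$ is the LPV solution with $\omega_{T_i}=\varphi$. Then
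$$|\varphi|_\infty\le\|\varphi\|_i\le M|\varphi|_\infty .$$
Since admissible parameters can be concatenated at $T_l$, every LPV solution satisfies $\|\omega_{T_l}\|_l\le\|\omega_{T_i}\|_i$ for $l\ge i$. Set
$$E^\psi_{l,i}\varphi=\langle X^{i,\varphi}_{T_l}\rangle_\psi,\qquad f(L)=\sup\|E^\psi_{l,i}\varphi\|_l\ \ge1,$$
where the supremum is over all $\psi$, all $i,l$ with $0\le l-i\le L$, and all $\|\varphi\|_i\le1$.

We test these norms with linear functionals $\mu$ of norm at most one for $\|\cdot\|_l$. By the Riesz representation theorem, such a functional is given by $n$ measures $\mu_a$ of total variation at most $M$. We set $\mu(X_t)=\sum_a\int X^a(t+\theta)\,d\mu_a(\theta)$, so that $\langle\mu(X_t)\rangle_\psi=\mu(\langle X_t\rangle_\psi)$.

*Step 1: There is a constant $K_0\ge\Gamma(1)$ such that $f(L)\le e$ implies $\Gamma(L)\le K_0$.*

If $f(L)\le e$, then (1) and the bound on one block give $|X^{i,\varphi}(t)|\le C|\varphi|_\infty$ for $t\le T_{i+L}$. Let $X$ be any solution with $|X_{T_i}|_\infty\le1$. Apply Lemma 3 from Appendix B to its first block, and propagate the finite sum and the remainder separately. For $h\in(0,1]$, this gives
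$$\Gamma(L)\le C/h+Ch^{15}\Gamma(L).$$
It remains to fix $h$ with $Ch^{15}\le1/2$.

*Step 2: If $\Gamma(L)\le K_0$ and $|\varphi|_\infty\le1$, then the components of $X^{i,\varphi}(t)$, $t\le T_{i+L}$, are $(C,L)$-regular in the sense of Appendix A.*

Write $X=X^{i,\varphi}$ and take $Q\in\mathbb C^{N\times N}$. The function $(Q\otimes I)X-XQ$ has zero initial data. It solves the network equation with the forcing term
$$[Q\otimes I,F(P(t))]X(t)+\beta(t)[Q\otimes I,G(P(t))]X(t-\tau(t)),$$
whose norm is at most $C\kappa(Q)$, where $\kappa(Q)=\sup_t|[Q,P(t)]|$. The forcing on one block produces a state of norm at most $C\kappa(Q)$ during that block. Afterwards, this state grows by at most a factor $K_0$. Summing over the $L$ blocks gives the required bound $CL\kappa(Q)$.

*Step 3: $f(1)\le1+C\varepsilon^{2/3}$.*

Let $\|\varphi\|_i\le1$ and $X=X^{i,\varphi}$. Let $H$ be the Hermitian part of $\mu(X_{T_{i+1}})$, with $\mu$ as above. By duality, it suffices to bound $\lambda_{\max}(H)$.

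For any $\psi$, set $\rho_k=\langle P_k\rangle_\psi\in\mathcal I$ and $\sigma^2=\sum_k\operatorname{var}_\psi(P_k)$, where $k$ ranges over the block. For each power $q$ occurring in $F$ or $G$, Taylor's formula gives
$$|(P_k^q-\rho_k^qI)\psi|\le C\sigma,\qquad|\langle P_k^q\rangle_\psi-\rho_k^q|\le C\sigma^2 .$$
Write $X\psi=\psi\otimes\xi+z$, where $\xi=\langle X\rangle_\psi$ and $z\in\psi^\perp\otimes\mathbb C^n$. By the first inequality and the symmetry of $P_k$, the equations for $\xi$ and $z$ are coupled through coefficients of size $O(\sigma)$ in both directions. Since $z$ has zero initial data, $z=O(\sigma)$ on the block.

It follows, using the second inequality, that $\xi$ solves the LPV equation with parameters $\rho_k$ up to a forcing term $O(\sigma^2)$. Hence there is a constant $C_1\ge1$ such that
$$\langle H\rangle_\psi\le1+C_1\sum_k\operatorname{var}_\psi(P_k)\qquad\text{for all }\psi .$$
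Step 2 gives $|[H,P_k]|\le C\varepsilon$. The claim follows from Lemma 1, applied to $H/C_1$ and the $k_0$ matrices $P_k$.

*Step 4: If $f(L)\le e$ and $L^2\varepsilon\le1$, then $f(2L)\le f(L)^2+C(L^2\varepsilon)^{3/5}$.*

It suffices to consider $L<l-i\le2L$. Let $j=i+L$, $\|\varphi\|_i\le1$, and $X=X^{i,\varphi}$. By Step 1 and Lemma 3,
$$X_{T_j}=\sum_{r=1}^dY_r\otimes\varphi_r+O(h^{15}),\qquad d\le C/h .$$
Set $Z_r=\mu(X^{j,\varphi_r}_{T_l})$. By Step 2, all $Y_r$ and $Z_r$ are $(C,L)$-regular. Indeed, integrating against $\mu_a$ or multiplying by a bounded number of patterns only changes the constant. By linearity,
$$\mu(X_{T_l})=\sum_rZ_rY_r+O(h^{15}),$$
and, for every $\psi$,
$$\sum_r\langle Z_r\rangle_\psi\langle Y_r\rangle_\psi=\mu\Big(E^\psi_{l,j}\sum_r\langle Y_r\rangle_\psi\varphi_r\Big)=\mu\big(E^\psi_{l,j}E^\psi_{j,i}\varphi\big)+O(h^{15}).$$
Lemma 2 therefore gives
$$f(2L)\le f(L)^2+Ch^{15}+Ch^{-5/3}(L^2\varepsilon)^{2/3}.$$
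The choice $h=(L^2\varepsilon)^{1/25}$ proves the claim.

*Step 5: Conclusion.*

Let $C_2\ge1$ be a constant valid in Steps 3 and 4, and set $\varepsilon_0=(4C_2)^{-5/3}$. For $\varepsilon>\varepsilon_0$, the theorem follows from Gronwall's inequality by taking $C$ large. For $\varepsilon\le\varepsilon_0$, we claim that
$$\ln f(L)\le4C_2(L^2\varepsilon)^{3/5}\le1$$
for every power of two $L$ with $L^2\varepsilon\le\varepsilon_0$. Step 3 gives the case $L=1$. Step 4 gives the passage from $L$ to $2L$, because $f\ge1$ and $2\cdot4+1\le4\cdot2^{6/5}$.

The largest such $L$ is at least $\frac12\sqrt{\varepsilon_0/\varepsilon}$. By Step 1, solutions grow by at most a factor $K_0$ over any $L$ consecutive blocks, which last at least $16L$ time units. Iterating this bound and undoing the exponential weight proves the theorem. ∎

## 4. Application to Star and Complete Bipartite Topologies

We apply the results to a family of graphs that almost commute but stay far from every commuting family.

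### 4.1 The Topologies

Let $N\ge4$ be a power of two. Let $h_0=\mathbf 1/\sqrt N,h_1,\dots,h_{N-1}$ be an orthonormal Hadamard basis, and set $\Pi=I-h_0h_0^\top$. Consider the $N$ stars on $N$ vertices and the $N-1$ complete bipartite graphs whose parts are given by the signs of $h_1,\dots,h_{N-1}$. With edge weights $1/N$, their Laplacians are
$$\tfrac1N\Pi+\tfrac{N-1}Nw_iw_i^\top\quad\text{with }w_i=\frac{\Pi e_i}{|\Pi e_i|},\qquad\text{and}\qquad\tfrac12\Pi+\tfrac12h_jh_j^\top .$$
Each has the form $P_w=(1-b)\Pi+b\,ww^\top$ with $\frac12\le b\le1$, and has spectrum in $[0,1]$. Any two of the $2N-1$ unit vectors $w$ satisfy $|w^\top w'|\le(N-1)^{-1/2}$. Thus every switching among these graphs is $\varepsilon$-commuting with $\varepsilon=(N-1)^{-1/2}$.

Suppose that commuting Hermitian matrices $\tilde P_w$ satisfied $|\tilde P_w-P_w|\le1/20$ for all $w$. For each $w$, some vector $v$ of their common orthonormal eigenbasis would satisfy $v^*P_wv\ge9/10$, and hence $|v^*w|^2\ge4/5$. Since $2N-1>N$, two vectors $w,w'$ would share the same $v$. This gives $|w^\top w'|\ge3/5>(N-1)^{-1/2}$, a contradiction.

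### 4.2 The Agents

Take $A$ and $B$ from Theorem 2(i), and replace $A$ by $A-\alpha I$ with $\alpha>0$. The LPV model then decays at rate $\alpha$. If $\alpha$ is small, one of the three-agent patterns in that theorem still destabilizes the network, so the LPV model has no common quadratic Lyapunov function.

Nevertheless, Theorem 1 gives the decay rate $\alpha-O(N^{-1/4})$ under arbitrary switching among the graphs above. These networks are therefore exponentially stable for all large $N$. Under (4), Theorem 3 gives the same conclusion for every delayed loop that satisfies Assumption 1 with $\mathcal I=[0,1]$ and $\alpha>0$. Our constants are large, so these are asymptotic statements and do not give practical thresholds for $N$.

## 5. Conclusion

For symmetric topologies that commute up to $\varepsilon$, the LPV model overestimates the decay rate of a decomposable system by at most a multiple of $\sqrt\varepsilon$, and this order is attained. The bound is uniform in the numbers of agents and topologies. Under a range dwell-time condition, it extends to output feedback with a common time-varying delay. Two questions remain open here: the optimal dependence on $n$ in Theorem 1, and whether the dwell-time condition can be removed from Theorem 3.

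## Appendix A. Technical Lemmas

Lemma 1 finds an almost maximizing vector on which several matrices have small variance. Its smoothing step is standard; compare Kachkovskiy and Safarov (2016, Lemma 2.5). Lemma 2 is the product estimate used in Theorems 1 and 3.

**Lemma 1.** *Let $H,S_1,\dots,S_m$ be Hermitian matrices with $|S_k|\le R$, $|[S_k,S_l]|\le\eta$, and $|[H,S_k]|\le\eta'$ for all $k,l$, where $\eta'>0$. Then some $\psi$ satisfies*
$$\lambda_{\max}(H)\le\langle H\rangle_\psi-\sum_{k=1}^m\operatorname{var}_\psi(S_k)+\tfrac32m(\eta'+4mR\eta)^{2/3}.$$

*Proof.* First consider one Hermitian $S$ with $|S|\le R$ and $|[H,S]|\le\delta$, where $\delta>0$. Let $\theta=\max_\psi\big(\langle H\rangle_\psi-\operatorname{var}_\psi(S)\big)$. Since $\operatorname{var}_\psi(S)=\min_s\langle(S-sI)^2\rangle_\psi$, we have
$$H\preceq\theta I+(S-sI)^2\qquad\text{for all }s\in\mathbb R.\tag{A.1}$$
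Moreover, $\theta=\lambda_{\max}(H-(S-s_*I)^2)$, where $s_*\in[-R,R]$ is the value of $\langle S\rangle_\psi$ at a maximizer.

Let $g$ be the square root of the centered normal density with variance $\ell^2$, and set $g_s=g(S-sI)$. For real $a,b$, we have $\int g(a-s)g(b-s)\,ds=e^{-(a-b)^2/(8\ell^2)}$. Computing in an eigenbasis of $S$ gives
$$\int g_s^2\,ds=I,\qquad\int g_s(S-sI)^2g_s\,ds=\ell^2I,\qquad\int g_sHg_s\,ds=\mathbb E\big[e^{\mathrm iyS}He^{-\mathrm iyS}\big],$$
where $y$ is centered normal with variance $1/(4\ell^2)$. The last expression is within $\delta\,\mathbb E|y|\le\delta/(2\ell)$ of $H$. Multiply (A.1) by $g_s$ on both sides, integrate, and take $\ell=\delta^{1/3}$. This gives
$$\lambda_{\max}(H)\le\lambda_{\max}\big(H-(S-s_*I)^2\big)+\tfrac32\delta^{2/3}.\tag{A.2}$$

Now set $H_0=H$ and $H_k=H_{k-1}-(S_k-s_kI)^2$, where $s_k$ is obtained by applying (A.2) to $H_{k-1}$ and $S_k$. Since $|[(S_l-s_lI)^2,S_k]|\le4R\eta$, we can use $\delta=\eta'+4mR\eta$ at each step. A unit eigenvector for the largest eigenvalue of $H_m$ satisfies the claim. ∎

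Fix an $\varepsilon$-commuting pattern and set $\kappa(Q)=\sup_t|[Q,P(t)]|$. We call $Y\in\mathbb C^{N\times N}$ *$(c,L)$-regular* if
$$|Y|\le c\qquad\text{and}\qquad|[Q,Y]|\le cL\,\kappa(Q)\quad\text{for all }Q\in\mathbb C^{N\times N}.$$

**Lemma 2.** *If $Y_1,\dots,Y_d$ are $(c_1,L)$-regular and $Z_1,\dots,Z_d$ are $(c_2,L)$-regular, then*
$$\sup_\psi\Big|\Big\langle\sum_rZ_rY_r\Big\rangle_\psi\Big|\le\sup_\psi\Big|\sum_r\langle Z_r\rangle_\psi\langle Y_r\rangle_\psi\Big|+42\,c_1c_2\,d^{5/3}(L^2\varepsilon)^{2/3}.$$

*Proof.* By scaling, assume $c_1=c_2=1$. After multiplying all $Z_r$ by a common phase, the left side equals $\lambda_{\max}(H)$, where $H$ is the Hermitian part of $\sum_rZ_rY_r$.

Let $S_1,\dots,S_{4d}$ be the Hermitian real and imaginary parts of the $Y_r$ and $Z_r$. They are $(1,L)$-regular because $\kappa(Q^*)=\kappa(Q)$. Taking $Q=P(t)$ in the definition gives $\kappa(S_k)\le L\varepsilon$. Taking $Q=S_k$ then gives
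$$|[S_k,S_l]|\le L^2\varepsilon,\qquad|[H,S_k]|\le2dL^2\varepsilon .$$

For fixed $r$ and $\psi$, let $\sigma_1^2,\sigma_2^2$ be the variances of the two parts of $Z_r$, and let $\sigma_3^2,\sigma_4^2$ be those of $Y_r$. By the Cauchy–Schwarz inequality,
$$|\langle Z_rY_r\rangle_\psi-\langle Z_r\rangle_\psi\langle Y_r\rangle_\psi|\le(\sigma_1+\sigma_2)(\sigma_3+\sigma_4)\le\sigma_1^2+\sigma_2^2+\sigma_3^2+\sigma_4^2 .$$
Hence $\langle H\rangle_\psi-\sum_k\operatorname{var}_\psi(S_k)\le|\sum_r\langle Z_r\rangle_\psi\langle Y_r\rangle_\psi|$. Lemma 1 now gives the claim with error $6d(18dL^2\varepsilon)^{2/3}$, and $6\cdot18^{2/3}<42$. ∎

## Appendix B. Approximating the Delayed State

The state of a delay system is infinite-dimensional. The next lemma approximates it by few enough terms for Lemma 2 to apply. We use the notation from the proof of Theorem 3.

**Lemma 3.** *Let $h\in(0,1]$, and let $X$ be a matrix solution on the block $[T_{j-1},T_j]$ with $|X|\le R$ there. Then*
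$$\Big|X_{T_j}-\sum_{r=1}^dY_r\otimes\varphi_r\Big|_\infty\le CRh^{15},$$
*where $d\le C/h$, $\varphi_r\in C_{\rm in}$, and $|\varphi_r|_\infty\le C$. Each $Y_r$ is a component $X^a(s)$, with $s$ in the block, multiplied on the left by at most $C$ of the matrices $P_k$.*

*Proof.* Let $\mathsf H$ denote piecewise linear interpolation at the nodes $T_j,T_j-h,T_j-2h,\dots$. Between consecutive nodes $s$ and $s+h$, define
$$(\mathsf RU)(t)=\int_s^tU-\frac{t-s}{h}\int_s^{s+h}U .$$
The function $\mathsf RU$ is continuous and is bounded by $h\sup|U|$. If $\mathsf DX$ denotes the right side of the differential equation, then $X=\mathsf HX+\mathsf{RD}X$. Iterating gives
$$X=\sum_{p=0}^{14}(\mathsf{RD})^p\mathsf HX+(\mathsf{RD})^{15}X\qquad\text{on }[T_j-\bar\tau,T_j].$$
Each application of $\mathsf{RD}$ or $\mathsf H$ reaches back by at most $\bar\tau+1$, so only times in the block are involved. The last term is bounded by $CRh^{15}$.

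The function $\mathsf HX$ is a sum of at most $C/h$ terms $X^a(s)\otimes\varphi$, where $s$ is a node and $\varphi$ is a hat function times $e_a$. Moreover,
$$\mathsf{RD}(Y\otimes\varphi)=\sum_{k,q}P_k^qY\otimes\mathsf R\Big(1_{[t_k,t_{k+1})}\big(F_q\varphi+\beta\,G_q\varphi(\cdot-\tau(\cdot))\big)\Big).$$
This sum has a bounded number of terms, since a block involves $k_0$ patterns. Expanding the fifteen summands proves the lemma. ∎

## Appendix C. Proofs of the Theorems

*Proof of Theorem 1.* We may assume $B\ne0$ and, after replacing $A$ by $A+\alpha I$, that $\alpha=0$. Following Rota and Strang (1960), define $\|v\|=\sup_{\rho,t}|\Phi_\rho(t,0)v|$ on $\mathbb C^n$. Then $|v|\le\|v\|\le M|v|$, and every $\Phi_\rho(t,s)$ is a contraction for this norm. Using the induced matrix norm, set
$$f(L)=\sup\big\{\|\langle W(t,s)\rangle_\psi\|:\ 0\le t-s\le L,\ |\psi|=1\big\}\ge1 .$$

Let $\rho(t)=\langle P(t)\rangle_\psi\in\mathcal I$. The Peano–Baker series of $\langle W(t,s)\rangle_\psi$ and $\Phi_\rho(t,s)$ agree up to first order. Therefore
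$$f(L)=1+O(L^2)\qquad\text{as }L\to0 .\tag{C.1}$$

Suppose that $f(L)\le e$, and let $W=W(t,s)$ with $0\le t-s\le L$. For $u,v\in\mathbb C^n$, set $W_{u,v}=(I\otimes u^*)W(I\otimes v)$. By (1), each $W_{e_a,e_b}$ has norm at most $2eM$. Hence
$$|W|\le2enM\le K.\tag{C.2}$$
Variation of constants gives
$$[Q\otimes I,W(t,s)]=\int_s^tW(t,r)\big([Q,P(r)]\otimes B\big)W(r,s)\,dr ,$$
so $W_{u,v}$ is $(K|u||v|,\,K|B|L)$-regular.

A transition matrix over an interval of length at most $2L$ is a product $W'W''$ of two such matrices, and
$$(W'W'')_{u,v}=\sum_{a=1}^nW'_{u,e_a}W''_{e_a,v}.$$
Take $\|v\|\le1$ and $u$ of dual norm at most one. Then $|v|\le1$, $|u|\le M$, and
$$\Big|\sum_a\langle W'_{u,e_a}\rangle_\psi\langle W''_{e_a,v}\rangle_\psi\Big|=|u^*\langle W'\rangle_\psi\langle W''\rangle_\psi v|\le f(L)^2 .$$
Set $T=(2K^4|B|\sqrt\varepsilon)^{-1}$. Lemma 2 yields
$$f(2L)\le f(L)^2+42MK^2n^{5/3}(K|B|L\sqrt\varepsilon)^{4/3}\le f(L)^2+\tfrac12(L/T)^{4/3},\tag{C.3}$$
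where we used $Mn^{5/3}\le(K/6)^{5/3}$ and $K\ge6$.

We claim that $\ln f(L)\le(L/T)^{4/3}$ for all $L=2^{-j}T$ with integer $j\ge0$. By (C.1), this holds for large $j$. If it holds for some $L\le T/2$, then $f(L)\le e$, and (C.3) gives
$$\ln f(2L)\le\tfrac52(L/T)^{4/3}\le(2L/T)^{4/3}.$$
This proves the claim. In particular, $f(T)\le e$, so (C.2) holds whenever $t-s\le T$. It follows that $|W(t,s)|\le K^{1+(t-s)/T}$ for all $t\ge s$, which is the stated bound. ∎

*Proof of Theorem 2(i).* We scale a noncommuting family by a small factor, as in Kachkovskiy and Safarov (2016, Remark 1.5). The agent is built from the third-harmonic injection waveform of three-phase inverters (Houldsworth and Grant, 1984). Let
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A=\operatorname{diag}(J,3J),\qquad B=bc^\top-I,$$
where $b=\frac2{\sqrt3}(1,0,-\frac16,0)^\top$ and $c=(1,0,1,0)^\top$.

The formula $\|v\|=\sup_t|c^\top e^{tA}v|$ defines a norm that is preserved by $e^{tA}$. We have
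$$c^\top e^{tA}b=\tfrac2{\sqrt3}\big(\cos t-\tfrac16\cos3t\big)=\tfrac2{\sqrt3}\big(\tfrac32\cos t-\tfrac23\cos^3t\big).$$
The maximum modulus is $1$, attained at $\cos t=\pm\sqrt3/2$. Thus $\|b\|=1$, and $bc^\top$ is a contraction. So is $I+h\rho B$ for $h,\rho\in[0,1]$. Since $I+h(A+\rho B)=e^{hA}(I+h\rho B)+O(h^2)$, the norm is nonincreasing along LPV solutions. This proves (3) with $\alpha=0$.

Now take $N=3$ and set $r(t)=(\cos t,\sin t)^\top$. In a suitable orthonormal basis of $\mathbf 1^\perp$, the Laplacians of the three single edges with weight $\ell/2$ are $\ell\,r(\theta)r(\theta)^\top$, with $\theta=0,\pi/3,2\pi/3$. For $\ell\le1$ their spectra lie in $[0,1]$, and their commutators have norm $\varepsilon=\sqrt3\,\ell^2/4$.

Let $\theta(t)$ be the multiple of $\pi/3$ nearest to $t$. Use the pattern that equals $\ell\,\Pi(t)$ on $\mathbf 1^\perp$, where $\Pi(t)=r(\theta(t))r(\theta(t))^\top$. For $x\in\mathbf 1^\perp\otimes\mathbb R^4$, write $(I\otimes e^{-tA})x$ as a $2\times4$ matrix $Z$. Then
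$$\dot Z=\ell\,\Pi(t)\big(Zc(t)b(t)^\top-Z\big),\qquad c(t)=\begin{bmatrix}r(t)\\r(3t)\end{bmatrix},\quad b(t)=\frac2{\sqrt3}\begin{bmatrix}r(t)\\-\frac16r(3t)\end{bmatrix}.$$
The monodromy operator over $[0,2\pi]$ is $I+2\pi\ell\,\mathcal G+O(\ell^2)$, where $\mathcal GZ$ is the time average of $\Pi(t)(Zc(t)b(t)^\top-Z)$.

Denoting time averages by a bar, we have
$$\overline{\Pi}=\tfrac12I,\qquad\overline{\Pi(t)r(t)r(t)^\top}=\Big(\frac14+\frac{3\sqrt3}{8\pi}\Big)I,\qquad\overline{\Pi(t)r(t)r(3t)^\top}=0 .$$
For the second identity, write $t=\theta(t)+u$ with $|u|\le\pi/6$. The term odd in $u$ cancels, and the remaining term gives $\overline{\cos^2u}\cdot\overline\Pi$. For the third identity, the shift $t\mapsto t+2\pi/3$ rotates $\Pi(t)r(t)$ by $2\pi/3$ and fixes $r(3t)$.

Therefore $[\,I_2\ \ 0\,]$ is an eigenvector of $\mathcal G$, with eigenvalue
$$s_0=\frac1{2\sqrt3}+\frac3{4\pi}-\frac12>0.027 .$$
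By continuity of eigenvalues, some solution grows at rate at least $(s_0+o(1))\ell$ as $\ell\to0$. Since $\ell>1.5\sqrt\varepsilon$, this exceeds $\sqrt\varepsilon/25$ for small $\varepsilon$. ∎

*Proof of Theorem 2(ii).* We first construct almost commuting reflections by a variant of the Clifford algebra construction of Chao et al. (2017, Theorem 3.1).

Let $D$ be a large odd integer and set $m=D^4$. Choose $u_j,v_j$, for $0\le j<m$, independently and uniformly from $\{\pm D^{-1/2}\}^D$, and set $w_j=u_j\otimes v_j$. The matrix $\sum_jw_jw_j^\top$ has mean $D^2I$, and the expected squared Frobenius norm of its deviation from the mean is at most $m$. Its norm is therefore at most $3D^2$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability tending to one as $D\to\infty$,
$$|u_j^\top u_k|\le\varepsilon/4\quad\text{and}\quad|v_j^\top v_k|\le\varepsilon/4\qquad\text{for all }j\ne k .$$
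Fix a choice with both properties.

Let $\gamma$ be a linear map from $\mathbb R^D$ to real symmetric matrices with $\gamma(u)^2=|u|^2I$, obtained from $D$ anticommuting symmetric reflections. Set $R_j=\gamma(u_j)\otimes\gamma(v_j)$. These are symmetric orthogonal matrices; let $N$ be their size. Write $\gamma(u_j)\gamma(u_k)=(u_j^\top u_k)I+U$ and $\gamma(v_j)\gamma(v_k)=(v_j^\top v_k)I+V$, where $U,V$ are skew-symmetric and have norm at most one. Then
$$[R_j,R_k]=2(u_j^\top u_k)\,I\otimes V+2(v_j^\top v_k)\,U\otimes I,$$
so $|[R_j,R_k]|\le\varepsilon$.

For $\rho_j\in[-1,1]$, we have $|\sum_j\rho_jw_j|^2\le3D^2m$. Take a singular value decomposition $\sum_j\rho_jw_j=\sum_{i=1}^D\sigma_i\,a_i\otimes b_i$ with unit vectors $a_i,b_i$. It gives
$$\Big|\sum_j\rho_jR_j\Big|\le\sum_i\sigma_i\le\sqrt{3D^3m}=m\sqrt{3/D}.\tag{C.4}$$

Now set $n=mN$ and $B=\operatorname{diag}(R_0,\dots,R_{m-1})$. Since $m$ is odd, the cyclic shift of $\mathbb R^m$ equals $e^\Omega$ for a real skew-symmetric $\Omega$ with $|\Omega|\le\pi$. Define
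$$B(s)=(e^{-s\Omega}\otimes I)B(e^{s\Omega}\otimes I).$$
Then $|B'(s)|\le2\pi$. For integer $j$, the matrix $B(j)$ is block diagonal with $i$-th block $R_{i+j}$, where indices are taken modulo $m$.

Take $A=(m/h)\,\Omega\otimes I$ with $h>0$ small. The orthogonal change of variables $e^{-tA}$ turns the LPV generator into $\rho(t)B(mt/h)$. Its integral over any interval of length $h$ has norm at most $h\sqrt{3/D}$. To see this, group the times that differ by multiples of $h/m$ and apply (C.4) to each diagonal block. The transition matrix over such an interval thus has norm at most $1+h\sqrt{3/D}+h^2$. Consequently,
$$|\Phi_\rho(t,s)|\le2e^{(\sqrt{3/D}+h)(t-s)} .\tag{C.5}$$

Finally, let $\theta=1/(2\pi)$. Set $P(t)=R_j$ when $mt/h\in[j,j+\theta)$ modulo $m$, and $P(t)=0$ otherwise. This pattern is $\varepsilon$-commuting. The monodromy matrix of (2) over $[0,h]$ is $I+h\mathcal G+O(h^2)$, where
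$$\mathcal G=\frac1m\sum_j\int_0^\theta R_j\otimes B(j+s)\,ds .$$
The symmetric matrix $\mathcal G$ is within $\pi\theta^2$ of $\frac\theta m\sum_jR_j\otimes B(j)$. The latter has the diagonal block $\frac\theta m\sum_jR_j\otimes R_j$, which has the eigenvector $\sum_ae_a\otimes e_a$ with eigenvalue $\theta$. Hence $\lambda_{\max}(\mathcal G)\ge\theta-\pi\theta^2=1/(4\pi)$, and some solution grows at rate at least $1/(4\pi)-o(1)$ as $h\to0$.

Replace $A$ by $A-\frac1{25}I$. For large $D$ and small $h$, (C.5) gives (3) with $M=2$ and $\alpha=1/30$. Since $\frac1{4\pi}-\frac1{25}>\frac1{30}$, the network still has a solution that grows at rate at least $1/30$. ∎
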